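# FAILURE OF THE GRADIENT PENALTY IN THE OPTIMAL CONTROL OF A PROPAGATING GRAPH IN HIGHER DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the control of the final shape of a $d$-dimensional periodic graph by a continuous normal speed, subject to two-sided bounds and an $H^1$ penalty. For $d=1$ an optimal control is known to exist. For $d\ge3$ we prove that none exists unless the target, truncated to the range of possible heights, is constant. For $d=2$ the same holds if the penalty parameter is large or the target slopes gently. In two dimensions we identify the relaxed problem and show, for continuous targets, that a monotone finite difference discretization converges to it. For nonconstant $C^1$ targets satisfying a strict slope condition, the discrete optimal values are exactly of order $|\log h|^{-1/2}$ if $d=2$ and $h^{2(d-2)/(d+2)}$ if $d\ge3$.

**Key words.** optimal control, eikonal equation, nonexistence, relaxation, obstacle problem, capacity

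**AMS subject classifications.** 49J20, 49J45, 49L25, 49M25

## 1. Introduction

The subject of this paper is the control of a front whose normal velocity is a function of position. The front is a periodic graph over $\mathbb R^d$, flat at time zero, and the velocity depends only on the horizontal variables. The height then satisfies
$$y_t=a(x)\sqrt{1+|\nabla y|^2},\qquad y(\cdot,0)=0. \tag{1.1}$$
For $d=2$ this describes the etching of a surface at a laterally varying rate. To produce a shape $y_T$ at time $T$, one minimizes
$$\mathcal J(a)=\frac12\int|y_a(x,T)-y_T(x)|^2\,dx+\delta\int|\nabla a|^2\,dx \tag{1.2}$$
over continuous speeds with $0<\alpha\le a\le\beta$. Here $y_a$ is the viscosity solution of (1.1).

Deckelnick, Elliott, and Styles [6] introduced this problem for $d=1$. They proved that it has a solution for every $y_T\in L^2$ and $\delta>0$ [6, Theorem 2.7]. For piecewise constant speeds and $\delta=0$ they also proved subsequential convergence of discrete optimal controls [6, Theorem 4.4], and they closed by suggesting an extension to higher dimensions. We show that their existence theorem for (1.2) fails in every dimension $d\ge2$, and we determine what replaces it in the plane.

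The reason is that $y_a(x,t)\ge t\,a(x)$ at every point. A narrow spike in the speed therefore pulls the front forward, although for $d\ge2$ it costs arbitrarily little. For $d\ge3$ the same is true of fast channels along curves.

Call a target *nontrivial* if its truncation to $[\alpha T,\beta T]$ is not constant. For $d\ge3$ we prove that the penalty has no effect on the infimum, and that the infimum is not attained for any nontrivial target and any $\delta>0$. For every $d\ge2$, the infimum is zero and is not attained if $y_T$ is a nonconstant Lipschitz function with
$$\alpha T\sqrt{1+|\nabla y_T|^2}\le y_T\le\beta T. \tag{1.3}$$

The case $d=2$ is the most delicate. We show that a sequence of speeds bounded in $H^1$ has, along a subsequence, two limits: the weak limit $a$, and an upper semicontinuous function $b\ge a$ which records the spikes. The states converge to the least supersolution of
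$$\min\big\{y_t-a\sqrt{1+|\nabla y|^2},\ y-t\,b\big\}=0, \tag{1.4}$$
and the new control $b$ is free of charge. The relaxed problem has a solution, and its component $a$ is Hölder continuous. We deduce that, for each nontrivial target, (1.2) has no minimizer once $\delta$ is large. Thus stronger regularization does not restore existence. For the remaining values of $\delta$ we prove that a minimizer would have to touch the lower bound $\alpha$ and could not be of class $C^2$. We do not know whether such minimizers occur.

Discrete problems always have minimizers. For $d=2$ and continuous targets we show that they converge along subsequences to solutions of the relaxed problem. For nonconstant $C^1$ targets for which (1.3) holds with the first inequality strict, we prove matching upper and lower bounds on the discrete optimal value in each dimension $d\ge2$. In the plane it is of order $(\delta/|\log h|)^{1/2}$, so the penalty loses its effect only very slowly under mesh refinement.

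Nonexistence for control in the coefficients, without a gradient penalty, goes back to Murat [13]. The closest earlier observation for the eikonal equation is due to Dunbar and Elliott [9, section 3.1]. They point out that an $H^1$ penalty does not give a well-posed forward problem, and they use a second order term instead. They do not address whether the $H^1$ problem has a minimizer or what its relaxation is. In [7] the unknown coefficient is restricted to a finite-dimensional set, and Graber [11] relaxes a different front control problem, in which the control is a source term. It is well known that thin shortcuts change limits of Riemannian distances; see [3] and the examples in [1]. Distances of Sobolev metrics are studied in [8], where small exceptional sets play a role related to the one they play in section 3.

Section 2 sets up the problem and proves the nonexistence results that follow from direct constructions. Section 3 treats the relaxation for $d=2$ and its consequences, and section 4 the finite difference approximation.

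## 2. Formulation and nonexistence

### 2.1. Mathematical setting

Let $\Omega=\mathbb R^d/(2\mathbb Z)^d$, with distance $|x-z|$, and let $Q=\Omega\times[0,T]$. Fix $0<\alpha<\beta$ and put
$$K:=\{a\in C^0(\Omega)\cap H^1(\Omega)\mid\alpha\le a\le\beta\},\qquad \gamma_c:=\sqrt{c^2/\alpha^2-1},\qquad\gamma:=\gamma_\beta .$$
For $d=1$ this is the set (K3) of [6]. For $a\in K$ let $y_a$ be the viscosity solution of
$$y_t=a(x)\sqrt{1+|\nabla y|^2}\quad\text{in }\Omega\times(0,T] \tag{2.1}$$
with $y(\cdot,0)=0$. Given $y_T\in L^2(\Omega)$ and $\delta>0$, we study
$$(\mathrm P^\delta)\qquad\min_{a\in K}\ \mathcal J(a)=\tfrac12\|y_a(\cdot,T)-y_T\|^2+\delta\|\nabla a\|^2,$$
where $\|\cdot\|$ is the norm of $L^2(\Omega)$.

**Definition 2.1.** The target $y_T$ is *trivial* if $\min\{\max\{y_T,\alpha T\},\beta T\}$ is constant a.e. A Lipschitz function $g$ on $\Omega$ is *gentle* if $\alpha T\sqrt{1+|\nabla g|^2}\le g\le\beta T$ a.e.

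Since $\alpha T\le y_a(\cdot,T)\le\beta T$, a constant speed solves $(\mathrm P^\delta)$ when the target is trivial.

### 2.2. Properties of the state equation

We use the following standard facts for continuous $a$; see [2, 5]. For Lipschitz initial data, (2.1) has a unique Lipschitz viscosity solution. Lipschitz sub- and supersolutions obey the comparison principle. By convexity in the gradient, a Lipschitz function $v$ is a supersolution if and only if
$$v_t\ge a\sqrt{1+|\nabla v|^2}\quad\text{a.e.} \tag{2.2}$$
Comparing $y_a(x,t+s)$ with $y_a(x,t)+s\max a$ and using the equation, one obtains
$$a\le\partial_ty_a\le\beta,\qquad|\nabla y_a|\le\gamma,\qquad t\,a(x)\le y_a(x,t)\le t\max a. \tag{2.3}$$

A Lipschitz path $\xi$ in $\Omega$ is *admissible* if $|\dot\xi|\le a(\xi)$ a.e. Its *gain* on $[s,t]$ is
$$I_a(\xi;s,t):=\int_s^t\sqrt{a(\xi)^2-|\dot\xi|^2}.$$
Uniform limits of admissible paths are admissible, and the gain is upper semicontinuous. Every Lipschitz supersolution satisfies
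$$v(\xi(t),t)\ge v(\xi(s),s)+I_a(\xi;s,t) \tag{2.4}$$
along admissible paths. The solution with initial data $y_0$ is
$$y(x,t)=\max\{y_0(\xi(0))+I_a(\xi;0,t)\mid\xi\text{ admissible},\ \xi(t)=x\}. \tag{2.5}$$
This formula is usually stated for Lipschitz $a$. It extends to continuous $a$ by uniform approximation.

**Lemma 2.2.** *Let $\xi$ be a maximizing path for $y_a(x,T)$. Put $c:=a(\xi(0))$ and $e(s):=cs-I_a(\xi;0,s)$. Then $|\dot\xi|^2\le2\beta\dot e$ a.e. Moreover, for $s,t\in[0,T]$ there is an admissible path of duration $t$ which starts in $\xi([0,s])$, ends at $\xi(s)$, and has gain at least $ct-e(s)$.*

*Proof.* If $a\circ\xi$ attained a maximum greater than $c$ at time $s$, then resting at $\xi(s)$ during $[0,s]$ would increase the gain. Hence $a(\xi)\le c$. With $I(s)=I_a(\xi;0,s)$ it follows that $|\dot\xi|^2\le c^2-\dot I^2\le2\beta\dot e$.

If $t\ge s$, rest at $\xi(0)$ for the time $t-s$ and then follow $\xi$. If $t<s$, use $\xi$ on $[s-t,s]$. In both cases the gain is at least $I(s)+c(t-s)=ct-e(s)$. $\square$

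### 2.3. Nonexistence for the optimal control problem

We need two elementary constructions. Let $\Gamma\subset\Omega$ be a finite set with $d\ge2$, or a finite union of Lipschitz curves with $d\ge3$. The $s$-neighborhood of $\Gamma$ has volume at most $C_\Gamma s^2$. For small $r>0$, the logarithmic cutoff
$$\phi_r^\Gamma(x):=\min\Big\{1,\frac{\log^+(r/\operatorname{dist}(x,\Gamma))}{\log(1/r)}\Big\}$$
equals one on $\Gamma$ and vanishes outside its $r$-neighborhood. Summing over dyadic layers gives
$$\|\nabla\phi_r^\Gamma\|^2\le C_\Gamma/\log(1/r). \tag{2.6}$$
We write $\phi^z_r$ when $\Gamma=\{z\}$.

Next, let $N_1,\dots,N_d\subset\mathbb R/2\mathbb Z$ have measure at most $\nu\le1$. The associated *flattening map* $\Psi:\Omega\to\Omega$ is
$$\Psi(x):=(\psi_1(x_1),\dots,\psi_d(x_d)),\qquad\psi_i(s):=\frac2{2-|N_i|}\int_0^s(1-\mathbf 1_{N_i}).$$
It satisfies
$$0\le\psi_i'\le1+\nu,\qquad\psi_i'=0\text{ a.e. on }N_i,\qquad|\Psi(x)-x|\le\sqrt d\,\nu. \tag{2.7}$$

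**Theorem 2.3.** *Let $d\ge2$ and let $g$ be gentle. There are $a_n\in K$ with $\|\nabla a_n\|\to0$ and $y_{a_n}(\cdot,T)\to g$ uniformly. In particular, if $y_T$ is gentle and nonconstant, then for every $\delta>0$ the infimum in $(\mathrm P^\delta)$ is zero and is not attained.*

*Proof.* Let $Z$ be a finite $\epsilon$-net of $\Omega$. For $r$ so small that the balls $B_r(z)$, $z\in Z$, are disjoint, put
$$a_r:=\alpha+\sum_{z\in Z}(g(z)/T-\alpha)\phi_r^z\in K.$$
By (2.6), $\|\nabla a_r\|\to0$ as $r\to0$.

Let $N_i$ be the $r$-neighborhood of the $i$th projection of $Z$, let $\nu=2r\,\#Z$, and let $\Psi$ be the flattening map. We claim that
$$V(x,t):=t\big(g(\Psi(x))/T+C_0\nu\big)$$
is a supersolution for $a_r$, with a suitable $C_0$ independent of $r$. On $B_r(z)$ the map $\Psi$ is constant, so $\nabla V=0$, and $V_t\ge g(z)/T\ge a_r$ by (2.7). Elsewhere $a_r=\alpha$. Since the local Lipschitz constant of $g$ at any $x$ is at most $\gamma_{g(x)/T}$, we have a.e.
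$$\alpha\sqrt{1+|\nabla V|^2}\le(1+\nu)\,g(\Psi(x))/T\le V_t .$$
This proves the claim.

Comparison and (2.3) give $g(z)\le y_{a_r}(z,T)\le g(z)+C\nu$ for $z\in Z$. Both $g$ and $y_{a_r}(\cdot,T)$ are $\gamma$-Lipschitz, so they differ by at most $2\gamma\epsilon+C\nu$. Let $r\to0$ and then $\epsilon\to0$. Finally, $\mathcal J(a)=0$ forces $a$, and hence $y_T$, to be constant. $\square$

*Remark 2.4.* The Lipschitz targets (4.18) and (4.19) of [6], regarded as functions of $x_1$ on the two-dimensional torus, are gentle for the values $T=1$, $\alpha=0.1$, $\beta=4$ used there. Admitting discontinuous speeds in $H^1$ does not restore existence in Theorem 2.3, as long as an a.e. constant speed retains its usual state.

The proof also applies to the penalty $\int|\nabla a|^p$ with $1\le p\le d$, since then $\nabla\phi_r^z\to0$ in $L^p$. For $p>d$ the compact embedding $W^{1,p}\subset C^0$ gives existence as in [6]. Thus, for $d\ge2$, existence for all targets holds exactly when $p>d$.

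**Corollary 2.5.** *Let $d\ge2$, let $y_T$ be nontrivial, and put $m_0:=\min_{c\in[\alpha,\beta]}\frac12\|cT-y_T\|^2$. There is $m_1<m_0$, independent of $\delta$, with $\inf_K\mathcal J\le m_1$. In particular, no constant speed solves $(\mathrm P^\delta)$.*

*Proof.* Let $c$ attain $m_0$. The truncation of $y_T$ is the unique nearest function with values in $[\alpha T,\beta T]$, and it differs from $cT$. Hence there is a smooth $f$ with $\alpha T<f<\beta T$ and $\|f-y_T\|<\|cT-y_T\|$.

For $0<\epsilon<1$, the function $g=(1-\epsilon)cT+\epsilon f$ is also strictly closer to $y_T$ than $cT$ is. It is gentle for small $\epsilon$, because $g-\alpha T\ge\epsilon\min(f-\alpha T)$ while $|\nabla g|^2=O(\epsilon^2)$. Apply Theorem 2.3. $\square$

**Theorem 2.6.** *Let $d\ge3$, $y_T\in L^2(\Omega)$, and $\delta>0$. Then*
$$\inf_{a\in K}\mathcal J(a)=\inf_{a\in K}\tfrac12\|y_a(\cdot,T)-y_T\|^2, \tag{2.8}$$
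*and $(\mathrm P^\delta)$ has a solution if and only if $y_T$ is trivial.*

*Proof.* Let $a\in K$ and let $Z$ be a finite $\epsilon$-net. For each $z\in Z$ choose a maximizing path for $y_a(z,T)$, and let $\Gamma$ be the union of these curves. Put $a_r:=\alpha+(a-\alpha)\phi_r^\Gamma\in K$. Then
$$\|\nabla a_r\|^2\le2\beta^2\|\nabla\phi_r^\Gamma\|^2+2\int_{\{\operatorname{dist}(\cdot,\Gamma)<r\}}|\nabla a|^2\to0\quad\text{as }r\to0.$$
Since $a_r\le a$, with equality on $\Gamma$, formula (2.5) gives $y_{a_r}(z,T)=y_a(z,T)$ for $z\in Z$. The two final states therefore differ by at most $2\gamma\epsilon$, and (2.8) follows.

By (2.8) a minimizer must be constant. Corollary 2.5 excludes this for nontrivial targets. $\square$

## 3. Relaxation in two dimensions

Throughout this section $d=2$.

### 3.1. The relaxed state equation

Let $\overline K$ be the set of pairs $(a,b)$ such that $a\in H^1(\Omega)$, $b:\Omega\to[\alpha,\beta]$ is upper semicontinuous, and $\alpha\le a\le b$ a.e. The hypograph
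$$\operatorname{hyp}b:=\{(z,c)\mid z\in\Omega,\ \alpha\le c\le b(z)\}$$
is compact. For $a_n\in K$ we write $a_n\to(a,b)$ if $a_n\rightharpoonup a$ in $H^1(\Omega)$ and $\operatorname{hyp}a_n\to\operatorname{hyp}b$ in the Hausdorff distance.

Every sequence in $K$ that is bounded in $H^1$ has a subsequence converging in this sense to an element of $\overline K$. This follows from the theorems of Rellich and Blaschke: a Hausdorff limit of hypographs is a hypograph, and a.e. convergence of a subsequence gives $a\le b$ a.e.

For $(a,b)\in\overline K$, let $\mathcal S(a,b)$ be the set of Lipschitz functions $v$ on $Q$ which satisfy (2.2) and
$$v(x,t)\ge t\,b(x)\quad\text{for all }(x,t). \tag{3.1}$$
These are the supersolutions of (1.4).

Inequality (2.2) is preserved under finite minima. It is also preserved under uniform limits of equi-Lipschitz functions whose speeds converge in $L^2$. To see this, test with a nonnegative function and use the weak lower semicontinuity of convex integrals.

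**Lemma 3.1.** *For $v\in\mathcal S(a,b)$ there is a Lipschitz function $\hat v$ on $\Omega\times[0,\infty)$, satisfying (2.2) and (3.1), such that $\hat v\le v$ on $Q$ and $\hat v(x,t)/t$ is nondecreasing in $t$. In particular, $\hat v_t(x,t)\ge b(x)$ for every $x$ and a.e. $t$.*

*Proof.* Extend $v$ by $v(x,T)+M(t-T)$ for $t>T$, with $M$ so large that (2.2) and (3.1) persist. The functions $\lambda v(x,t/\lambda)$, $0<\lambda\le1$, are equi-Lipschitz and satisfy both conditions. So does their infimum $\hat v$, which is a locally uniform limit of finite minima. Since $\hat v(x,t)/t=\inf_{s\ge t}v(x,s)/s$ is nondecreasing, we have $\hat v_t\ge\hat v/t\ge b$. $\square$

Let $a^\sigma$ denote the standard mollification of $a$ with radius $\sigma$.

**Lemma 3.2.** *Let $v\in\mathcal S(a,b)$, $0<\eta<1$, and $R\ge1$. For all sufficiently small $\sigma$ there is a smooth function $u$ on $Q$ with $0\le u\le v+C\eta$ such that, whenever $|x-x'|\le R\sigma$,*
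$$u_t(x',t)\ge b(x)+\eta, \tag{3.2}$$
$$u_t(x',t)\ge(a^\sigma(x)+2\eta)\sqrt{1+|\nabla u(x',t)|^2}. \tag{3.3}$$
*The constant $C$ is independent of $\eta$, $R$, and $\sigma$.*

*Proof.* Let $\chi$ be a smooth probability density supported in $(0,1)$, and put
$$w(x,t):=\int\chi(s)\,\hat v(x,t+\eta s)\,ds.$$
By Jensen's inequality $w$ satisfies (2.2). Moreover, $w_t\ge b$ everywhere, and $w_t$ is Lipschitz in $x$ with constant $C/\eta$. The spatial mollification $w^\sigma$ therefore satisfies
$$w_t^\sigma(x',t)\ge b(x)-CR\sigma/\eta\quad\text{for }|x-x'|\le R\sigma.$$

We now use the fact that $H^1$ functions of two variables have vanishing mean oscillation; cf. [4]. Put $\omega(\sigma):=\sup_x\|\nabla a\|_{L^2(B_\sigma(x))}$, which tends to zero with $\sigma$. The inequalities of Poincaré and Cauchy–Schwarz give
$$\sigma^{-2}\int_{B_\sigma(x')}|a-a^\sigma(x')|\le C\omega(\sigma),\qquad|\nabla a^\sigma|\le C\omega(\sigma)/\sigma.$$
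Mollifying (2.2) for $w$ and using Jensen's inequality again, we obtain for $|x-x'|\le R\sigma$
$$w^\sigma_t(x',t)\ge a^\sigma(x)\sqrt{1+|\nabla w^\sigma(x',t)|^2}-CR\,\omega(\sigma).$$
Let $\Lambda$ be a bound for $\sqrt{1+|\nabla\hat v|^2}$. Once both error terms are at most $\eta$, the function $u:=w^\sigma+(2\Lambda+1)\eta t$ has the required properties. $\square$

**Theorem 3.3.** *Let $(a,b)\in\overline K$.*

(a) *There are $a_n\in K$ with $a_n\to(a,b)$ and $\|\nabla a_n\|\to\|\nabla a\|$.*

(b) *The set $\mathcal S(a,b)$ has a least element $y_{a,b}$. For every sequence in $K$ with $a_n\to(a,b)$, we have $y_{a_n}\to y_{a,b}$ uniformly on $Q$.*

*Proof.* (a) Let $(z_i,c_i)$, $1\le i\le M$, be a $\sigma$-net of $\operatorname{hyp}b$, and consider
$$\max\{a^\sigma,\ c_1\phi_r^{z_1},\dots,c_M\phi_r^{z_M}\}\in K,\qquad r\le\sigma.$$
Its hypograph contains the net. It lies within distance $\sigma$ of $\operatorname{hyp}b$, because $a^\sigma(x)\le\max_{\overline B_\sigma(x)}b$. For small $r$ this function differs from $a^\sigma$ on a set of measure at most $\sigma$, and by (2.6) its Dirichlet integral is at most $\|\nabla a\|^2+\sigma$. Let $\sigma\to0$.

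(b) Let $a_n\to(a,b)$. By (2.3), every subsequence of $(y_{a_n})$ has a further subsequence with a uniform limit $y$. This limit satisfies (2.2). It satisfies (3.1) because $y_{a_n}\ge ta_n$ and the hypographs converge. In view of (a), it remains to show that $y\le v$ for every $v\in\mathcal S(a,b)$.

For $f\in C^0\cap H^1(\Omega)$ and a.e. $x_1$ we have $\max_{x_2}f^2\le\int(\frac12f^2+2|f||\partial_2f|)\,dx_2$. Hence
$$\int\max_{x_2}f(x_1,x_2)^2\,dx_1\le3\|f\|\,\|f\|_{H^1}, \tag{3.4}$$
and likewise with the variables exchanged.

Fix $\eta\in(0,1)$. Let $N_1,N_2$ be the coordinate projections of the open set
$$E_n:=\{a_n>a^\sigma+\eta\}.$$
Apply (3.4) to $a_n-a^\sigma$ and recall that $\|a-a^\sigma\|\le\sigma\|\nabla a\|$. For each $\sigma$ and all large $n$ we obtain
$$|N_1|,|N_2|\le\nu:=C_1\sigma/\eta^2,$$
where $C_1$ depends only on $\sup_n\|a_n\|_{H^1}$.

Put $R:=1+2C_1/\eta^2$, so that $R\sigma=\sigma+2\nu$. Choose $\sigma$ so small that Lemma 3.2 applies and $\nu(\beta+1)\le\eta/2$. With the flattening map $\Psi$ of $N_1,N_2$, define
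$$V(x,t):=u(\Psi(x),t).$$
We claim that $V$ is a supersolution for $a_n$ when $n$ is large.

*Case 1: $x\in E_n$.* Here $\nabla V=0$. For large $n$ the Hausdorff distance of the hypographs is at most $\min\{\sigma,\eta\}$, so there is $z$ with $|z-x|\le\sigma$ and $b(z)\ge a_n(x)-\eta$. Since $|z-\Psi(x)|\le R\sigma$, inequality (3.2) gives $V_t(x,t)\ge a_n(x)$.

*Case 2: $x\notin E_n$.* By (2.7) and (3.3), for a.e. such $x$,
$$a_n\sqrt{1+|\nabla V|^2}\le(1+\nu)(a^\sigma(x)+\eta)\sqrt{1+|\nabla u(\Psi(x),t)|^2}\le V_t-\frac\eta2 .$$

Thus $y_{a_n}\le V\le v+C\eta$ for large $n$. Letting $n\to\infty$ and then $\eta\to0$ gives $y\le v$. $\square$

In particular, $y_{a,a}=y_a$ for $a\in K$. Every relaxed state satisfies $y_{a,b}(\cdot,0)=0$, $\partial_ty_{a,b}\le\beta$, and $|\nabla y_{a,b}|\le\gamma$. By minimality and Lemma 3.1, $y_{a,b}(x,t)/t$ is nondecreasing in $t$.

### 3.2. Existence and regularity for the relaxed problem

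Consider
$$(\overline{\mathrm P}{}^\delta)\qquad\min_{(a,b)\in\overline K}\ \overline{\mathcal J}(a,b):=\tfrac12\|y_{a,b}(\cdot,T)-y_T\|^2+\delta\|\nabla a\|^2 .$$

**Theorem 3.4.** *Let $y_T\in L^2(\Omega)$ and $\delta>0$.*

(a) *Problem $(\overline{\mathrm P}{}^\delta)$ has a solution, and $\min\overline{\mathcal J}=\inf\mathcal J$. Every minimizing sequence of $(\mathrm P^\delta)$ has a subsequence converging to a solution of $(\overline{\mathrm P}{}^\delta)$.*

(b) *If $(a,b)$ is a solution and $0<\theta<\frac12$, then $a\in C^{0,\theta}(\Omega)$ and*
$$|a(x)-a(z)|\le C\delta^{-1/2}|x-z|^\theta, \tag{3.5}$$
*where $C$ depends only on $\theta,\alpha,\beta,T$, and $\|y_T\|$.*

*Proof.* (a) The sequences of Theorem 3.3(a) show that $\inf\mathcal J\le\overline{\mathcal J}(a,b)$ for every pair. A minimizing sequence of $\mathcal J$ is bounded in $H^1$, so a subsequence converges to some $(a,b)$. Theorem 3.3(b) and weak lower semicontinuity give $\overline{\mathcal J}(a,b)\le\inf\mathcal J$.

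(b) Let $B$ be a disc of radius $\rho\le\frac12$, and let $z$ maximize $b$ on $\overline B$. Let $\tilde a$ be the harmonic replacement of $a$ in $B$. Let $\tilde b$ equal $b(z)$ on $\overline B$ and $b$ elsewhere. By the maximum principle, $(\tilde a,\tilde b)\in\overline K$. We claim that
$$|y_{\tilde a,\tilde b}-y_{a,b}|\le C\rho^{2\theta}. \tag{3.6}$$

Write $y=y_{a,b}$, $m(t)=y(z,t)$, and $k=2\gamma\rho$, so that $|y-m|\le k$ on $\overline B$. With $\Theta(s):=\operatorname{sign}(s)(|s|-k)^+$, put
$$v:=m+\Theta(y-m)+k+\int_0^t\min\{\beta,k/s\}\,ds.$$
Then $y\le v\le y+C\rho^{2\theta}$, and $v\ge m\ge t\,b(z)$ on $\overline B$. Hence $v\ge t\tilde b$.

Almost everywhere on $\{|y-m|>k\}$ we have $\tilde a=a$, $\nabla v=\nabla y$, and $v_t\ge y_t$. Almost everywhere on $\{|y-m|\le k\}$ we have $\nabla v=0$ and, since $m'\ge m/t$,
$$v_t\ge\min\{\beta,(m+k)/t\}\ge\min\{\beta,\max\{y,m\}/t\}\ge\tilde b\ge\tilde a .$$
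Thus $v\in\mathcal S(\tilde a,\tilde b)$, which gives one half of (3.6). The same construction applied to $y_{\tilde a,\tilde b}$ produces an element of $\mathcal S(a,b)$ and gives the other half.

Optimality and (3.6) now yield
$$\delta\int_B|\nabla(a-\tilde a)|^2=\delta\big(\|\nabla a\|^2-\|\nabla\tilde a\|^2\big)\le C\rho^{2\theta}.$$
Let $\Phi(\rho)$ be the Dirichlet integral of $a$ over the disc of radius $\rho$ with a fixed center. Since $|\nabla\tilde a|^2$ is subharmonic in $B$,
$$\Phi(\rho/4)\le\tfrac18\Phi(\rho)+C\rho^{2\theta}/\delta.$$
Comparison with a constant speed gives $\Phi(\frac12)\le C/\delta$. By iteration, $\Phi(\rho)\le C\rho^{2\theta}/\delta$ for all centers and all $\rho\le\frac12$. Morrey's Dirichlet growth theorem [10, Chapter III] turns this bound into (3.5). $\square$

### 3.3. Consequences for the original problem

**Theorem 3.5.** *Let $d=2$ and let $y_T\in L^2(\Omega)$ be nontrivial.*

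(a) *There is $\delta_0$ such that $(\mathrm P^\delta)$ has no solution for $\delta>\delta_0$.*

(b) *For every $\delta>0$, no speed with $\min a>\alpha$ solves $(\mathrm P^\delta)$.*

(c) *For every $\delta>0$, no speed in $C^2(\Omega)$ solves $(\mathrm P^\delta)$.*

*Proof.* Suppose that $a$ solves $(\mathrm P^\delta)$, and write $y=y_a$. Then $(a,a)$ solves $(\overline{\mathrm P}{}^\delta)$, and $a$ is nonconstant by Corollary 2.5.

(a) By (3.5) and (2.3), $|y(\cdot,T)-T\max a|\le C\delta^{-1/2}$. Hence $\mathcal J(a)\ge m_0-C\delta^{-1/2}$, which contradicts Corollary 2.5 for large $\delta$.

(b) Suppose that $\lambda:=\alpha/\min a<1$. We show that the slower speed $\lambda a$, with a suitable obstacle, produces exactly the same final state. Put $t_0:=(1-\lambda)T$ and
$$v(x,t):=y(x,t_0+\lambda t),\qquad b(x):=\inf_{0<t\le T}v(x,t)/t.$$
Then $b$ is upper semicontinuous, $a\le b\le\beta$, and $v\in\mathcal S(\lambda a,b)$. Therefore $y_{\lambda a,b}(\cdot,T)\le y(\cdot,T)$.

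For the reverse inequality, fix $x$ and take $\xi,c,e$ from Lemma 2.2. That lemma gives
$$v(\xi(s),t)\ge\lambda ct+ct_0-e(s).$$
If $e(T)<ct_0$, then $Tb(x)\ge cT-e(T)=y(x,T)$, and (3.1) gives the inequality.

Otherwise choose $s$ with $e(s)=ct_0$. Then $s\ge t_0$ and $b(\xi(s))\ge\lambda c$. With $s':=(s-t_0)/\lambda$ we obtain
$$y_{\lambda a,b}(\xi(s),s')\ge c(s-t_0)=I_a(\xi;0,s).$$
The path $t\mapsto\xi(t_0+\lambda t)$ on $[s',T]$ is admissible for $\lambda a$ and has gain $I_a(\xi;s,T)$. By (2.4), $y_{\lambda a,b}(x,T)\ge y(x,T)$.

The final states agree, while the penalty has been multiplied by $\lambda^2$. This contradicts optimality.

(c) Suppose that $a\in C^2$. If $\xi$ is maximizing for $y(x,T)$, then $s\mapsto(\xi(s),I_a(\xi;0,s))$ has unit speed in the metric $a^{-2}(|dx|^2+dy^2)$. It is a shortest curve from $\Omega\times\{0\}$ to its endpoint, because $y$ is strictly increasing in time. It is therefore the geodesic leaving $\Omega\times\{0\}$ orthogonally at $\xi(0)$. Consequently there is a continuous map $X:\Omega\to\Omega$ with $\xi(T)=X(\xi(0))$ for all maximizing paths.

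We first prove that
$$y(\cdot,T)\ge\min\{y_T,\beta T\}\quad\text{a.e.} \tag{3.7}$$
If not, there are a compact set $E$ of positive measure on which $y(\cdot,T)<\min\{y_T,\beta T\}$, and an open set $U\supset E$ with
$$\int_{U\setminus E}|y_T-y(\cdot,T)|<\int_E(y_T-y(\cdot,T)). \tag{3.8}$$
Choose a smooth $\chi:\Omega\to[0,1]$ which is supported in $X^{-1}(U)$ and equals one near $X^{-1}(E)$. Let $v^\epsilon$ solve (2.1) with initial data $\epsilon\chi$, and put
$$b_\epsilon:=\min\Big\{\beta,\inf_{0<t\le T}v^\epsilon(\cdot,t)/t\Big\},\qquad w^\epsilon:=y_{a,b_\epsilon}.$$
Since $b_\epsilon\ge a$ and $v^\epsilon\in\mathcal S(a,b_\epsilon)$, we have $y\le w^\epsilon\le v^\epsilon\le y+\epsilon$.

If $x\notin U$, then $v^\epsilon(x,T)=y(x,T)$ for small $\epsilon$. Otherwise, along a sequence $\epsilon\to0$, maximizing paths for $v^\epsilon(x,T)$ would start in $\operatorname{supp}\chi$. A subsequence would converge to a maximizing path for $y(x,T)$ starting there, which forces $x\in U$.

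If $x\in E$, then $w^\epsilon(x,T)=y(x,T)+\epsilon$ for small $\epsilon$. To see this, take $\xi,c,e$ from Lemma 2.2. If $e(s)\le\epsilon$, then $\xi([0,s])$ lies within $\sqrt{2\beta T\epsilon}$ of $\xi(0)$, and hence in $\{\chi=1\}$ for small $\epsilon$. The lemma and (2.5) then give
$$v^\epsilon(\xi(s),t)\ge ct+\epsilon-e(s).$$
If $e(T)=0$, then $cT=y(x,T)<\beta T$ and $b_\epsilon(x)\ge c+\epsilon/T$, as required. If $e(T)>0$, choose $s$ with $e(s)=\epsilon$. Then $b_\epsilon(\xi(s))\ge c$, and (2.4) gives
$$w^\epsilon(x,T)\ge cs+I_a(\xi;s,T)=y(x,T)+\epsilon.$$

Dominated convergence and (3.8) now show that $\overline{\mathcal J}(a,b_\epsilon)<\mathcal J(a)$ for small $\epsilon$. This contradiction proves (3.7).

Finally, put $a_\epsilon:=a-\epsilon(a-\alpha)$ and $\tilde y:=y_{a_\epsilon,a}$. Since $y\in\mathcal S(a_\epsilon,a)$ and $a_\epsilon\ge(1-\epsilon)a$,
$$y(x,T)-\epsilon\beta T\le y(x,(1-\epsilon)T)\le\tilde y(x,T)\le y(x,T).$$
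Where $y(x,T)=\beta T$, formula (2.5) forces $a(x)=\beta$, so $\tilde y(x,T)=\beta T$ as well. Together with (3.7), this gives $(y-y_T)(\tilde y-y)\le0$ a.e. at time $T$. Hence
$$\overline{\mathcal J}(a_\epsilon,a)\le\mathcal J(a)+C\epsilon^2-\delta(2\epsilon-\epsilon^2)\|\nabla a\|^2,$$
which is smaller than $\mathcal J(a)$ for small $\epsilon$, a contradiction. $\square$

**Proposition 3.6.** *For $d=2$ there is a Lipschitz target for which (2.8) fails for every $\delta>0$.*

*Proof.* We first note that
$$y_{\alpha,b}(x,t)=W(x,t):=\max_{(z,c)\in\operatorname{hyp}b}\{ct-\gamma_c|x-z|\}. \tag{3.9}$$
Indeed, at a point of differentiability we have $W_t=c$ and $|\nabla W|\le\gamma_c$ for a maximizing pair, so $W\in\mathcal S(\alpha,b)$. Conversely, let $(z,c)\in\operatorname{hyp}b$. Apply (3.1) and (2.4) to the straight path from $z$ with speed $\alpha\sqrt{1-\alpha^2/c^2}$ which reaches $x$ at time $t$. This gives $y_{\alpha,b}(x,t)\ge ct-\gamma_c|x-z|$. If $x$ is too far away for such a path to exist, the right-hand side is at most $\alpha t$, and the inequality still holds.

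Now fix $\beta'\in(\alpha,\beta)$ and $\epsilon\in(0,\frac12)$ with $2\gamma\epsilon<(\beta-\beta')T$. Let $a_0(x_1)$ be smooth and even, with values in $[\alpha,\beta']$, such that $a_0(0)>\alpha$ and $a_0=\alpha$ for $\epsilon\le|x_1|\le1$. Let $b_0=\beta$ on $\{x_1=0\}$ and $b_0=a_0$ elsewhere. Take $y_T:=y_{a_0,b_0}(\cdot,T)$. By Theorem 3.3, the right-hand side of (2.8) is zero.

Put $D(x_1):=\int_0^{|x_1|}\sqrt{\beta^2/a_0^2-1}$ for $|x_1|\le1$. Then
$$\beta t-D\le y_{a_0,b_0}\le\max\{\beta t-D,\beta't\}.$$
The upper bound lies in $\mathcal S(a_0,b_0)$. The lower bound follows from (2.2), (3.1), and $\partial_ty_{a_0,b_0}\le\beta$. Thus $y_T=\beta T-D$ for $|x_1|\le2\epsilon$, and $y_T<\beta T$ for $x_1\ne0$.

If $\inf\mathcal J=0$, Theorem 3.4 gives $y_T=y_{a,b}(\cdot,T)$ with $a$ constant. At a point with $\epsilon<x_1<2\epsilon$ we have $|\nabla y_T|=\gamma$. Hence $a=\alpha$, and a maximizing pair in (3.9) has $c=\beta$. Then $y_T(z)=\beta T$, so $z_1=0$ and $y_T(x)\le\beta T-\gamma x_1$. This contradicts $D(x_1)<\gamma x_1$. $\square$

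## 4. Numerical approximation

Let $d\ge2$, $h=2/J$, and $\tau=T/N\le h/(2d\beta)$. The nodes are $x_j=jh$, $j\in(\mathbb Z/J\mathbb Z)^d$, and $t_n=n\tau$. We write $k\sim j$ for nearest neighbors and $\partial_\tau Y^n:=(Y^{n+1}-Y^n)/\tau$.

### 4.1. Discretization of the state equation

For nodal speeds $a_j\in[\alpha,\beta]$ we use the upwind scheme of Osher and Sethian [14]:
$$Y^0=0,\qquad Y_j^{n+1}=G(Y^n)_j:=Y_j^n+\tau a_j\mathcal F_j(Y^n),\quad n\ge0, \tag{4.1}$$
where
$$\mathcal F_j(V):=\Big(1+h^{-2}\sum_{k\sim j}\big((V_k-V_j)^+\big)^2\Big)^{1/2}.$$
In one dimension it coincides with the scheme of [6], except at strict discrete local minima. The map $G$ is convex and commutes with the addition of constants. It is monotone because of the restriction on $\tau$.

**Lemma 4.1.** *For all $n\ge0$ and $k\sim j$,*
$$a_j\le\partial_\tau Y_j^n\le\beta,\qquad|Y_k^n-Y_j^n|\le\gamma h,\qquad Y_j^n\le t_n\,\partial_\tau Y_j^n .$$

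*Proof.* We have $\mathcal F_j\ge1$. Monotonicity propagates $Y^1\le Y^0+\beta\tau$, as in [6, Corollary 4.2]. Hence $\mathcal F_j(Y^n)\le\beta/\alpha$ at all nodes, which gives the second bound.

For the third it suffices to show that $Y^{n+1}+Y^{n-1}\ge2Y^n$. This holds for $n=1$, because $\partial_\tau Y^0=a$. If it holds for $n$, then
$$Y^{n+2}+Y^n\ge2G\big(\tfrac12(Y^{n+1}+Y^{n-1})\big)\ge2G(Y^n)=2Y^{n+1}.\qquad\square$$

### 4.2. Discrete optimal control problem

For $y_T\in C^0(\Omega)$ define
$$\mathcal J_h(a):=\frac{h^d}2\sum_j\big(Y_j^N-y_T(x_j)\big)^2+\delta D_h(a),\qquad D_h(a):=h^{d-2}\sum_{j\sim k}(a_j-a_k)^2,$$
where each edge is counted once. This continuous function attains its minimum over $\alpha\le a_j\le\beta$.

For $d=2$ we identify a grid speed with its piecewise linear interpolant on the triangulation obtained by halving the grid squares. Then $a\in K$ and $D_h(a)=\|\nabla a\|^2$.

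**Theorem 4.2.** *Let $d=2$, $y_T\in C^0(\Omega)$, and $\delta>0$. Then $\min\mathcal J_h\to\min\overline{\mathcal J}$ as $h\to0$. Every sequence of discrete minimizers with $h\to0$ has a subsequence converging to a solution $(a,b)$ of $(\overline{\mathrm P}{}^\delta)$. Along it, the discrete states converge uniformly to $y_{a,b}$.*

*Proof.* We first show that the discrete states converge to $y_{a,b}$ whenever $a_h\to(a,b)$. By Lemma 4.1 their multilinear interpolants are equi-Lipschitz. Let $y$ be the uniform limit of a subsequence.

The bound $Y_j^n\ge t_na_j$ gives (3.1). Regarded as piecewise constant functions, the speeds converge in $L^2$, while the forward and backward difference quotients converge weakly to the derivatives of $y$. The numerical Hamiltonian is a convex function of the spatial quotients, and it equals $\sqrt{1+|p|^2}$ when both vectors of quotients equal $p$. Lower semicontinuity gives (2.2). Thus $y\in\mathcal S(a,b)$.

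To prove that $y\le v$ for $v\in\mathcal S(a,b)$, we follow the proof of Theorem 3.3(b). Let $f$ be the piecewise linear interpolant of $a_j-a^\sigma(x_j)$, and call a node *bad* if $f(x_j)>\eta$. For fixed $\sigma$ and small $h$ we have $\|f\|\le C\sigma$ and $\|f\|_{H^1}\le C$. The integral of $f^2$ along a grid edge starting at a bad node is at least $h\eta^2/4$. Hence, by (3.4), the sets
$$N_i:=\bigcup_{j\text{ bad}}[(x_j)_i-h,\ (x_j)_i+h],\qquad i=1,2,$$
have measure at most $\nu:=C_1\sigma/\eta^2$, with $C_1$ independent of $\sigma$ and $\eta$.

Choose $R$, $\sigma$, $u$, and $\Psi$ as before, and put $V_j^n:=u(\Psi(x_j),t_n)$. At a bad node $\mathcal F_j(V^n)=1$, and $\partial_\tau V_j^n\ge a_j$ as in Case 1. At any node,
$$V^n_{j\pm e_i}-V_j^n=\pm h\,\vartheta_i^\pm\,\partial_iu(\Psi(x_j),t_n)+O(h^2),\qquad0\le\vartheta_i^\pm\le1+\nu.$$
For each $i$ at most one of the two leading terms is positive, so
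$$\mathcal F_j(V^n)\le(1+\nu)\sqrt{1+|\nabla u(\Psi(x_j),t_n)|^2}+O(h). \tag{4.2}$$
At nodes which are not bad, the margin $\eta/2$ in Case 2 absorbs the errors of order $h$. Hence $V^{n+1}\ge G(V^n)$ for small $h$. By monotonicity $Y\le V$, and so $y\le v+C\eta$. This proves that $y=y_{a,b}$.

Discrete minimizers have bounded $D_h$, so a subsequence converges to some $(a,b)$. Along it, $\overline{\mathcal J}(a,b)\le\liminf\min\mathcal J_h$. On the other hand, the nodal values of a smooth $a'\in K$ give $\limsup\min\mathcal J_h\le\mathcal J(a')$. By mollification, the infimum of $\mathcal J$ over smooth speeds is $\inf_K\mathcal J=\min\overline{\mathcal J}$. The assertions follow. $\square$

### 4.3. The exact order of the discrete optimal value

Put $\kappa_h:=1/|\log h|$ if $d=2$, and $\kappa_h:=h^{d-2}$ if $d\ge3$. A *block* is a cube $P$ of $(2m+1)^d$ distinct nodes, $m\ge1$. We write $D_h(a;P)$ for the contribution of its edges to $D_h(a)$. The next lemma is the classical effective resistance bound, with its proof by random paths; cf. [12, Chapter 2].

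**Lemma 4.3.** *For $h\le\frac12$ and every block, $(\max_Pa-\min_Pa)^2\le C_d\,\kappa_h^{-1}D_h(a;P)$.*

*Proof.* Fix $j\in P$ and measure distances in units of $h$. Join $j$ to each $k\in P$ by a monotone lattice path within bounded distance of the straight segment. If a path uses an edge at distance $\rho$ from $j$, its endpoint lies in a cone of aperture $C/(1+\rho)$. That edge is therefore used by at most a fraction $C(1+\rho)^{1-d}$ of the paths.

Let $a_P$ be the mean of $a$ on $P$. Averaging over $k$ and applying the Cauchy–Schwarz inequality gives
$$|a_j-a_P|^2\le C\,h^{2-d}D_h(a;P)\sum_{0\le\rho\le Cm}(1+\rho)^{1-d}.$$
The sum is at most $C|\log h|$ if $d=2$, and is bounded if $d\ge3$. $\square$

**Theorem 4.4.** *Let $d\ge2$, and let $y_T\in C^1(\Omega)$ be nonconstant with*
$$\alpha T\sqrt{1+|\nabla y_T|^2}<y_T\le\beta T\quad\text{in }\Omega.$$
*There are $c_1,c_2>0$, independent of $\delta$, $h$, and $\tau$, such that for each $\delta>0$ and all sufficiently small $h$,*
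$$c_1(\delta\kappa_h)^{2/(d+2)}\le\min\mathcal J_h\le c_2(\delta\kappa_h)^{2/(d+2)}.$$

By Theorem 2.3 the continuous infimum is zero, so this is also the error in the optimal value.

*Proof.* Write $g=y_T$ and $\ell:=(\delta\kappa_h)^{1/(d+2)}$. Let $r=\sqrt h$ if $d=2$, and $r=h$ if $d\ge3$. Then $\ell\to0$ and $r/\ell\to0$ as $h\to0$.

*Upper bound.* Choose a set $Z_1$ of grid points in $\mathbb R/2\mathbb Z$ with gaps between $\ell$ and $2\ell$, and put $Z=Z_1^d$. For $z\in Z$ let $\phi^z$ be the restriction of $\phi^z_r$ to the grid if $d=2$, and the indicator of $z$ if $d\ge3$. Direct summation gives $D_h(\phi^z)\le C\kappa_h$. Hence
$$a:=\alpha+\sum_{z\in Z}(g(z)/T-\alpha)\phi^z$$
satisfies $\delta D_h(a)\le C\delta\kappa_h\ell^{-d}=C\ell^2$.

Let $\psi$ be the continuous map which equals $z$ on $[z-r-h,z+r+h]$ for each $z\in Z_1$ and is affine in between. Its slope is at most $1+o(1)$. Put
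$$\Psi(x):=(\psi(x_1),\dots,\psi(x_d)),\qquad V_j^n:=t_n\,g(\Psi(x_j))/T.$$
Where $a_j>\alpha$, we have $\mathcal F_j(V^n)=1$ and $\partial_\tau V_j^n\ge a_j$. Elsewhere, the computation leading to (4.2) and the strict slope condition give, for $n\le N$ and small $h$,
$$\alpha\mathcal F_j(V^n)\le\alpha\sqrt{1+|\nabla g(\Psi(x_j))|^2}+o(1)\le\partial_\tau V_j^n.$$
Thus $Ta\le Y^N\le V^N$, so that $Y^N=g$ on $Z$. By Lemma 4.1, $|Y^N-g|\le C\ell$ at all nodes. Hence $\mathcal J_h(a)\le C\ell^2$.

*Lower bound.* Let $\bar g$ be the mean of $g$. Define $\mu>0$ and $s_0>0$ by
$$5\mu T=\max g-\bar g,\qquad1+2ds_0^2=(1+\mu/\beta)^2.$$
Fix a cube $U$ around a maximum point of $g$ on which $g\ge\max g-\mu T$ and $|\nabla g|\le s_0/2$. Put $m=\lceil\ell/h\rceil$. For small $h$, the cube $U$ contains at least $c_0\ell^{-d}$ disjoint blocks of $(2m+1)^d$ nodes, where $c_0>0$ depends only on $U$.

Let $\epsilon_1>0$ be a small constant to be chosen, and suppose that
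$$\mathcal J_h(a)\le\tfrac14c_0\epsilon_1\ell^2.$$
Since $Ta\le Y^N$, the mean of $a$ is at most $\bar g/T+o(1)$. Also $D_h(a)=o(1)$. By the discrete Poincaré inequality, the proportion of nodes with $a_j>\bar g/T+\mu$ is $o(1)$. These estimates are uniform in $a$.

Consider the following conditions on a block $P$:
$$\min_Pa\le\bar g/T+\mu,\qquad D_h(a;P)\le\epsilon_1\kappa_h,\qquad h^d\sum_{j\in P}(Y_j^N-g(x_j))^2\le\epsilon_1\ell^{d+2}.$$
They fail for at most $o(\ell^{-d})$, $\frac14c_0\ell^{-d}$, and $\frac12c_0\ell^{-d}$ of our blocks, respectively. For small $h$, some block $P\subset U$ therefore satisfies all three.

Let $A:=\max_P|Y^N-g|$. By the Lipschitz bounds, $|Y^N-g|\ge A/2$ at no fewer than $c(\min\{A,\ell\}/h)^d$ nodes of $P$. Hence
$$A^2\min\{A,\ell\}^d\le C\epsilon_1\ell^{d+2}.$$
In view of this and Lemma 4.3, we can fix $\epsilon_1$, independently of $\delta$, $h$, and $\tau$, so that
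$$A<s_0\ell/4,\qquad\max_Pa\le\bar g/T+2\mu.$$
For small $h$ we also have $A\le\mu T$. Lemma 4.1 then gives, at every $j\in P$,
$$a_j\mathcal F_j(Y^N)\ge Y_j^N/T\ge\bar g/T+3\mu\ge a_j+\mu.$$
Thus $\mathcal F_j(Y^N)\ge1+\mu/\beta$, and $j$ has a neighbor $k$ with $Y_k^N-Y_j^N\ge s_0h$.

Start at the center of $P$ and take $m$ such steps. The path remains in $P$, and $Y^N-g$ increases along it by at least $ms_0h/2\ge s_0\ell/2>2A$. This is impossible, so the lower bound holds with $c_1=c_0\epsilon_1/4$. $\square$

## 5. Conclusion

The existence theorem of [6] for the gradient penalty is confined to one dimension. For $d\ge3$ the penalty leaves the infimum unchanged, and a continuous optimal speed exists only for trivial targets. For $d=2$, minimizing sequences and, for continuous targets, discrete minimizers lead to an obstacle problem with a second, unpenalized control. Under the hypotheses of Theorem 4.4, the discrete optimal values in the plane approach their limit only at the rate $|\log h|^{-1/2}$.

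One case of the existence question remains open. For $d=2$, a nontrivial target which is not gentle, and $\delta\le\delta_0$, we have not excluded a Hölder continuous minimizer which touches $\alpha$ and is not of class $C^2$.
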